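# A quasi-polynomial approximation scheme for node-weighted Steiner tree and forest in disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The node-weighted Steiner tree problem (NWST) asks for a cheapest set of nodes that connects all given terminals. In the node-weighted Steiner forest problem (NWSF), only prescribed pairs of terminals must be connected. Xu et al. approximated NWST in unit disk graphs within $1+\ln 5+\varepsilon$ in polynomial time. We reach the ratio $1+\varepsilon$ in quasi-polynomial time $n^{O(\varepsilon^{-5}\log^{11}n)}$, for both problems, with arbitrary nonnegative weights and disks of arbitrary radii. The result holds more generally for intersection graphs of pseudo-disks and of non-piercing regions in the plane. The algorithm is deterministic and needs no geometric representation. We also show that, unless FPT = W[1], no scheme for NWST in disk graphs runs in time $f(\varepsilon)n^{O(1)}$.

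**Keywords** Node-weighted Steiner tree · Steiner forest · Disk graph · Pseudo-disk · Approximation scheme

## 1 Introduction

Consider a connected graph $G=(V,E)$ with $n\ge 2$ nodes and nonnegative rational node weights $c$. Let $D$ be a *demand graph* on a set $S\subseteq V$ of *terminals*. A set $U$ with $S\subseteq U\subseteq V$ is *feasible* if the ends of every edge of $D$ are connected in $G[U]$. The problem node-weighted Steiner forest (NWSF) is to find a feasible set of least weight, and we write $opt(c,D)$ for this weight. Node-weighted Steiner tree (NWST) is the case in which $D$ is connected. Every feasible set pays for the terminals, so we assume throughout that they have weight zero.

Klein and Ravi [11] gave a logarithmic approximation for both problems in general graphs. For NWST in unit disk graphs, Zou et al. [20] obtained the ratio 3.875, and Xu et al. [19] lowered it to $1+\ln 5+\varepsilon\approx 2.61$. For planar graphs, Berman and Yaroslavtsev [4] obtained the ratio 2.4.

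Approximation schemes have been published in several related settings. Li et al. [14] gave a polynomial-time scheme (PTAS) for NWST in unit disk graphs under a locality assumption on the terminals. Kisfaludi-Bak and Marx [10] gave a scheme with running time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ for *unweighted* Steiner tree on *similarly sized* connected fat objects with a given representation. They also proved that the problem is APX-hard for connected fat objects of different sizes. Weighted connected dominating set in unit disk graphs has a PTAS [21]. Edge-weighted Steiner tree in minor-free graphs has a quasi-polynomial scheme due to Cohen-Addad [6] and a randomized PTAS due to Le [12]. None of these schemes covers arbitrary node weights together with arbitrary radii.

In this paper, we give a $(1+\varepsilon)$-approximation for NWSF in all *non-piercing graphs*, a class that contains the disk graphs and the pseudo-disk graphs (Theorem 3.6). Compared with [19], the ratio drops to $1+\varepsilon$, the radii are unrestricted, and the demands are arbitrary. The running time is $n^{O(\varepsilon^{-5}\log^{11}n)}$, so we do not obtain a PTAS and do not supersede the polynomial-time bounds above. Theorem 3.7 shows that a running time of the kind achieved in [10] is impossible for weighted disk graphs unless FPT = W[1].

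The analysis in [19] rests on spanning trees of degree at most five, which need not exist when radii differ. Separator methods also meet an obstacle: many disks of an optimal solution may cross a cheap separating path and serve both sides of it. Our main structural result, Theorem 2.5, removes this obstacle. It shows that, after polylogarithmically many paths are bought, the terminals can be divided so that only a small part of the optimal weight is needed on both sides.

Several ingredients come from earlier work. Recursion over guessed separators follows Adamaszek and Wiese [1] and, for weighted covering by pseudo-disks, Mustafa, Raman and Ray [17]. Lemma 2.1 is a relative of the path separators in [15, 8], and its parity proof is in the style of Gromov's overlap argument [7]. The even-crossing argument in Lemma 2.3 is due to Buzaglo, Pinchasi and Rote [5], and is combined with the Hanani–Tutte theorem as in [5, 2, 9]. Lemmas 3.2 and 3.3 are standard ball growing [13]. Describing the components of a forest by a few centers is an idea of Bateni, Hajiaghayi and Marx [3].

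We now fix our notation. A *region* is a nonempty connected open subset of the plane. A family of regions $(\Omega_v)_{v\in V}$ is *non-piercing* if $\Omega_u\setminus\overline{\Omega_v}$ is connected or empty for all $u,v$. Its intersection graph is a *non-piercing graph*. This class is closed under induced subgraphs.

Open disks of arbitrary radii are non-piercing, and finitely many closed disks can be replaced by slightly larger open disks with the same intersection graph. The interiors of *pseudo-disks*, that is, Jordan regions whose boundaries are pairwise disjoint or meet in exactly two crossings, are also non-piercing.

We write $N_H[X]$ for the closed neighborhood of $X$ in a graph $H$, and put $\partial X=N_G[X]\setminus X$. The weight of a path includes both of its ends, and $dist(u,v)$ is the least weight of a $u$–$v$ path in $G$. On the terminals, $dist$ is a pseudometric. We put $\lambda=\lceil\log_2 n\rceil$. Running times omit a factor polynomial in the encoding length of the input numbers.

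## 2 Separation by few paths

In this section, $H$ is a connected non-piercing graph with at most $n$ nodes, represented by regions $\Omega_v$. We fix a node $z$ and, for every node $v$, an arbitrary path $P_v$ from $z$ to $v$ in $H$. For $A\subseteq V(H)$, let

$$B(A)=\{z\}\cup\bigcup_{v\in A}V(P_v),\qquad F(A)=V(H)\setminus N_H[B(A)].$$

The node sets of the components of $H[F(A)]$ are the *$A$-cells*. If $A\subseteq A'$, then every $A'$-cell lies in an $A$-cell. A *measure* is a nonnegative function on $V(H)$, extended to sets by summation.

**Lemma 2.1** *For every measure $\mu$, there is a set $A$ of at most three nodes such that every $A$-cell has measure at most $\mu(V(H))/2$.*

*Proof* Suppose not. Then each $A$ with $|A|\le3$ has a unique cell $K(A)$ of measure greater than $\mu(V(H))/2$. Moreover, $A\subseteq A'$ implies $K(A')\subseteq K(A)$.

Choose a point in $\Omega_u\cap\Omega_v$ for each edge $uv$ of $H$. Inside each $\Omega_v$, take a nonempty connected finite union $\Gamma_v$ of segments that contains the points chosen for the edges at $v$. The union of all $\Gamma_v$ is a plane graph in which each $\Gamma_v$ is a connected subgraph. After subdividing, it is simple and has at least three vertices. Add edges, but no vertices, to obtain a plane triangulation $\Delta$. Let $f_0$ be its outer face.

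Fix a vertex $x_0$ of $\Gamma_z$. For each vertex $x$ of $\Delta$, choose a node $o(x)$ with $x\in\Gamma_{o(x)}$. Also choose a walk $\gamma_x$ from $x_0$ to $x$ in the union of the $\Gamma_v$ with $v\in P_{o(x)}$.

For an edge or face $\sigma$ of $\Delta$, let $A_\sigma$ consist of the nodes $o(x)$ for the vertices $x$ of $\sigma$. Let $\Gamma(\sigma)$ be the union of the $\Gamma_v$ with $v\in K(A_\sigma)$. This subgraph is nonempty and connected, and it is disjoint from $\gamma_x$ for every vertex $x$ of $\sigma$.

For an edge $e=xy$, let $C_e$ be the set of edges used an odd number of times by the closed walk formed by $\gamma_x$, $e$ and the reverse of $\gamma_y$. All degrees in $C_e$ are even. Hence there is a unique coloring $\chi_e$ of the faces by $\mathbb Z_2$ that has $\chi_e(f_0)=0$ and changes exactly across the edges of $C_e$. No edge of $C_e$ has an end in the connected graph $\Gamma(e)$. So all faces incident with vertices of $\Gamma(e)$ have the same color, which we call $b(e)$.

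Let $f$ be a face with edges $e_1,e_2,e_3$. Modulo 2, the sum $C_{e_1}+C_{e_2}+C_{e_3}$ is the boundary of $f$. Therefore $\chi_{e_1}+\chi_{e_2}+\chi_{e_3}$ is constant on the faces other than $f$. Its value there is 1 if $f=f_0$, and 0 otherwise.

Take a face $g$ incident with a vertex of $\Gamma(f)$. Then $g\ne f$, since no vertex of $f$ lies in $\Gamma(f)$. As $\Gamma(f)\subseteq\Gamma(e_i)$ for each $i$, evaluation at $g$ gives

$$b(e_1)+b(e_2)+b(e_3)=\begin{cases}1&\text{if }f=f_0,\\0&\text{otherwise.}\end{cases}$$

Sum this identity over all faces. Every edge occurs twice, so $0=1$ in $\mathbb Z_2$, a contradiction. □

**Lemma 2.2** *For every measure $\mu$ and every $\theta>0$, there is a set $A$ of at most $6\mu(V(H))/\theta$ nodes such that every $A$-cell has measure at most $\theta$.*

*Proof* Start with $A=\emptyset$. While some $A$-cell $K$ has $\mu(K)>\theta$, apply Lemma 2.1 to the restriction of $\mu$ to $K$, and add the resulting nodes to $A$. Every later cell is disjoint from $K$, or lies in $K$ and has measure at most $\mu(K)/2$. So the processed cells with measure in $(2^j\theta,2^{j+1}\theta]$ are pairwise disjoint, and there are at most $\mu(V(H))/(2^j\theta)$ of them. Summing over $j\ge0$ bounds the number of steps by $2\mu(V(H))/\theta$. □

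Small cells are not enough for our purpose, because a node outside $F(A)$ may have neighbors in many cells. We therefore study chains of cells joined by single nodes. Fix an integer $L\ge1$. A *route* from $s$ to $t$ is a sequence of nodes

$$\pi=(u_0,v_0,w_1,u_1,v_1,\ldots,w_L,u_L,v_L)$$

with $u_0=s$, $v_L=t$ and $w_i\in N_H[v_{i-1}]\cap N_H[u_i]$ for $1\le i\le L$. Nodes may repeat. The $w_i$ are the *links* of $\pi$. There are at most $n^{3L}$ routes from $s$ to $t$.

The route *visits* a cell if the cell contains some $u_i$. It is *$A$-open* if, for every $i$, the nodes $u_i$ and $v_i$ lie in a common $A$-cell. A route that is not $A$-open remains so when $A$ is enlarged.

**Lemma 2.3** *Let $t_1,\ldots,t_5$ be nodes, not necessarily distinct. For each edge $e=\{i,j\}$ of $K_5$, with $i<j$, let $\pi_e$ be a route from $t_i$ to $t_j$. Let $A_e$ be the set of links of the three routes $\pi_{e'}$ with $e'\cap e=\emptyset$. Suppose that $A$ is a set for which every $\pi_e$ is $(A\cup A_e)$-open. Then there are disjoint edges $e,e'$ such that $\pi_e$ and $\pi_{e'}$ visit a common $A$-cell.*

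*Proof* Suppose not. Let $\Omega(e)$ be the union of the regions of all nodes in the $(A\cup A_e)$-cells visited by $\pi_e$. For disjoint $e,e'$ and every link $w'$ of $\pi_{e'}$, we have

$$\Omega(e)\cap\Omega(e')=\emptyset,\qquad \Omega(e)\cap\overline{\Omega_{w'}}=\emptyset. \tag{1}$$

The first equality holds because nodes in different $A$-cells are non-adjacent. The second holds because $w'\in B(A\cup A_e)$ and $\Omega(e)$ is open.

Draw $K_5$ with its vertices at distinct points of $\Omega_{t_1},\ldots,\Omega_{t_5}$. Draw each edge $e$ along $\pi_e$, as a curve that alternates between *cell arcs* and *link arcs*. The link arc for $w_i$ runs inside $\Omega_{w_i}$ from a point of $\Omega_{v_{i-1}}$ to a point of $\Omega_{u_i}$. The cell arc for $u_i,v_i$ runs inside the union of the regions of their $(A\cup A_e)$-cell. All sets involved are open, so the curves can be taken polygonal and in general position.

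Let $e,e'$ be disjoint. By (1), a cell arc of either curve misses the other curve. Consider link arcs $\alpha\subseteq\Omega_w$ of $e$ and $\alpha'\subseteq\Omega_{w'}$ of $e'$. The ends of $\alpha$ lie in $\Omega(e)$, and hence in the connected open set $\Omega_w\setminus\overline{\Omega_{w'}}$. Join them by a polygonal arc $\beta$ in that set. Likewise, join the ends of $\alpha'$ by an arc $\beta'$ in $\Omega_{w'}\setminus\overline{\Omega_w}$.

The arc $\beta$ misses $\alpha'\cup\beta'$, and $\beta'$ misses $\alpha$. The closed curves $\alpha\cup\beta$ and $\alpha'\cup\beta'$ cross an even number of times, so the same is true of $\alpha$ and $\alpha'$.

Thus every two disjoint edges of $K_5$ cross an even number of times. Self-crossings can be removed locally without affecting this. By the Hanani–Tutte theorem [18], a graph with such a drawing is planar, a contradiction. □

**Lemma 2.4** *Let $T$ be a nonempty set of nodes, and fix a probability distribution on the routes from $s$ to $t$ for each $(s,t)\in T^2$. Obtain a random route $\pi$ by choosing $(s,t)$ uniformly and then sampling from its distribution. There is a set $A$ of at most $183(L+1)^2$ nodes such that $\pi$ fails to be $A$-open with probability at least $1/20$.*

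*Proof* Let $\mu(v)$ be the expected number of indices $i$ with $u_i=v$ in $\pi$. Then $\mu(V(H))=L+1$. Apply Lemma 2.2 with $\theta=1/(30(L+1))$ to obtain a set $A_0$ with $|A_0|\le180(L+1)^2$. Two independent copies of $\pi$ visit a common $A_0$-cell with probability at most

$$\sum_{A_0\text{-cells }K}\mu(K)^2\le\theta(L+1)=\frac1{30}.$$

Choose $t_1,\ldots,t_5\in T$ independently and uniformly. Given these nodes, sample the ten routes $\pi_e$ independently from the corresponding distributions. Each $\pi_e$ is distributed as $\pi$. It is independent of the triple of routes $\pi_{e'}$ with $e'\cap e=\emptyset$, since that triple involves only the other three nodes.

There are 15 pairs of disjoint edges in $K_5$. So with probability at least $1/2$, no such pair of routes visits a common $A_0$-cell. In that event, Lemma 2.3 shows that some $\pi_e$ is not $(A_0\cup A_e)$-open. For one of the ten edges $e$, this failure has probability at least $1/20$.

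Since $A_e$ is independent of $\pi_e$, the same bound holds for some fixed value of $A_e$. This value has at most $3L$ nodes, and we take $A=A_0\cup A_e$. □

Call a set $T'$ of nodes *$A$-linked* if there is an $A$-open route from $s$ to $t$ for all $s,t\in T'$. Put $C=5\cdot10^6$.

**Theorem 2.5** *For every nonempty $T\subseteq V(H)$, there is a set $A$ of at most $CL^3\lambda$ nodes such that every $A$-linked subset of $T$ has fewer than $|T|/6$ nodes.*

*Proof* Let $\nu_A(s,t)$ be the number of $A$-open routes from $s$ to $t$, and put

$$\Phi(A)=\sum_{(s,t)\in T^2}\ln\bigl(1+\nu_A(s,t)\bigr).$$

Then $0\le\Phi(A)\le4L\lambda|T|^2$, and no term increases when $A$ is enlarged.

Start with $A=\emptyset$. Suppose that $T'\subseteq T$ is $A$-linked and $|T'|\ge|T|/6$. Apply Lemma 2.4 to $T'$, using the uniform distribution on the $A$-open routes of each pair, and add the resulting nodes to $A$.

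If a pair had $\nu\ge1$ open routes and loses a fraction $\varphi$ of them, its term decreases by

$$-\ln\Bigl(1-\frac{\varphi\nu}{1+\nu}\Bigr)\ge\frac{\varphi}{2}.$$

The average of $\varphi$ over the ordered pairs of $T'$ is at least $1/20$. So $\Phi$ decreases by at least $|T'|^2/40\ge|T|^2/1440$. The process therefore stops after at most $5760L\lambda$ steps, with $|A|\le5760L\lambda\cdot183(L+1)^2\le CL^3\lambda$. □

## 3 Approximation scheme

From now on, $G$ is a connected non-piercing graph and $0<\varepsilon\le1$. The graph stays the same throughout the recursion, so an *instance* is a pair $(c,D)$ with $c$ vanishing on the terminal set $S$. We write $k=|S|$ and $W=opt(c,D)$. The following parameters depend only on $n$ and $\varepsilon$:

$$p=\lceil1296\lambda/\varepsilon\rceil,\qquad \delta=1/p,\qquad L=2\lambda p,$$

$$a=CL^3\lambda,\qquad q=(\lambda+1)ap+1,\qquad m=5pq.$$

In particular, $m=O(\varepsilon^{-5}\lambda^{10})$.

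### 3.1 Basic subroutines

**Lemma 3.1** *An instance can be solved exactly in time $n^{O(k)}$.*

*Proof* For $\tau\subseteq S$, a lightest connected set containing $\tau$ can be found in time $n^{O(|\tau|)}$. For $|\tau|\ge2$, one tries all sets of at most $|\tau|-2$ branching nodes, as in [19, Lemma 3.1], which holds in every graph.

Try all partitions of $S$ that keep each edge of $D$ within a block, and take the union of such connected sets for the blocks. Each union is feasible. For the partition induced by the components of an optimal solution, the union weighs at most $W$. □

**Lemma 3.2** *Let $h$ be a pseudometric, possibly taking the value $\infty$, on a set $T$ with $1\le|T|\le n$, and let $r>0$. In polynomial time one can find either*

1. *a point of $T$ with at least $|T|/6$ points within distance $\lambda r$, or*
2. *sets $X,X'\subseteq T$, each of size at least $|T|/6$, with $h(x,x')>r$ for all $x\in X$ and $x'\in X'$.*

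*Proof* Repeat the following until no point remains. Pick a remaining point $s$, and let $b_j$ count the remaining points within distance $jr$ of $s$. Take the least $j\ge0$ with $b_{j+1}\le2b_j$. Then $b_j\ge2^j$, so $j\le\lambda$. Call these $b_j$ points a *core*, and delete all $b_{j+1}$ points.

The cores contain at least half of $T$, and different cores are at distance greater than $r$. A core of size at least $|T|/6$ gives the first outcome. If there is none, add cores to $X$ until $|X|\ge|T|/6$. Then $|X|<|T|/3$, and the other cores form $X'$. □

For a nonempty set $X\subseteq S$ and $\theta\ge0$, let $Y_\theta(X)=\{v:dist(X,v)\le\theta\}$. As $\theta$ varies, at most $n$ different sets occur.

**Lemma 3.3** *For all $O\subseteq V$, $\theta_0\ge0$ and $r>0$, some $\theta\in[\theta_0,\theta_0+r]$ satisfies $|O\cap\partial Y_\theta(X)|\le c(O)/r$.*

*Proof* If $v\in\partial Y_\theta(X)$, then $dist(X,v)-c(v)\le\theta<dist(X,v)$. For uniformly random $\theta$, this has probability at most $c(v)/r$. Sum over $v\in O$. □

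### 3.2 Splitting the terminals

A partition $(T_1,T_2)$ of $S$ is *balanced* if $|T_1|,|T_2|\le35k/36$. It is *good* if there are node sets $Q,O_1,O_2$ with the following properties.

- **(a)** $|Q|\le q$, and $T_i\cup Q\subseteq O_i$ for $i=1,2$.
- **(b)** $c(Q)+c(O_1\setminus Q)+c(O_2\setminus Q)\le(1+5\delta)W$.
- **(c)** Form a graph $J$ from disjoint copies of $G[O_1]$ and $G[O_2]$, called its *sides*, by identifying the two copies of each node of $Q$. Represent each terminal of $T_i$ by its copy on side $i$. Then the ends of every edge of $D$ are connected in $J$.

**Lemma 3.4** *If $k>36$ and $W>0$, then in time $n^{O(a)}$ one can list balanced partitions of $S$, at least one of which is good.*

*Proof* Let $O$ be an optimal solution. We first construct a balanced good partition with the help of $O$, and then count the choices made.

Among the numbers $2^ic(v)$ with $v\in V$ and $0\le i\le\lambda$, choose $W'$ with $W\le W'\le2W$. A heaviest node of $O$ provides such a number. Put

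$$r=\frac{\delta W'}{(\lambda+1)a},$$

so that $W/r\le q-1$. Apply Lemma 3.2 to $S$, $dist$ and $r$.

*Case 1: The outcome is a pair $X,X'$.* By Lemma 3.3, there is a set $Y=Y_\theta(X)$ with $\theta\le r$ such that $Q=O\cap\partial Y$ has at most $q$ nodes. Put

$$T_1=S\cap Y,\quad T_2=S\setminus Y,\quad O_1=(O\cap Y)\cup Q,\quad O_2=O\setminus Y.$$

The partition is balanced because $X\subseteq T_1$ and $X'\subseteq T_2$. We have $O_1\cup O_2=O$ and $O_1\cap O_2=Q$, and every edge of $G[O]$ lies in $G[O_1]$ or $G[O_2]$. This gives (a)–(c).

*Case 2: The outcome is a terminal $z$.* By Lemma 3.3, there is a set $Y=Y_\theta(\{z\})$ with $\lambda r\le\theta\le(\lambda+1)r$ and $|O\cap\partial Y|\le q-1$. Put

$$H=G[Y],\qquad T=S\cap Y,\qquad Q=(O\cap\partial Y)\cup\{z\}.$$

Then $|T|\ge k/6>6$. For each $v\in Y$, fix a lightest $z$–$v$ path $P_v$ in $G$. It lies in $H$ and weighs at most $(\lambda+1)r$. Let $A$ be given by Theorem 2.5, and write $B=B(A)$ and $F=F(A)$. Then

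$$c(B)\le a(\lambda+1)r\le2\delta W. \tag{2}$$

Form a graph on the $A$-cells, joining two cells if some node of $H$ has a neighbor in each. For $u,v\in F$, let $h(u,v)$ be the distance between their cells in this graph. A terminal of $T\setminus F$ is at distance zero from itself and $\infty$ from every other node. If $s,t\in F$ and $h(s,t)\le L$, then there is an $A$-open route from $s$ to $t$: follow the chain of cells, and pad the route with copies of $t$.

Apply Lemma 3.2 to $T$, $h$ and the radius $p$. Its first outcome would give at least $|T|/6>1$ terminals at pairwise distance at most $2\lambda p=L$. They would all lie in $F$ and form an $A$-linked set, contrary to the choice of $A$. So we obtain $X,X'\subseteq T$, each of size at least $k/36$, at $h$-distance greater than $p$.

For $0\le j<p$, let $F_j$ consist of the nodes of $F$ within $h$-distance $j$ of $X\cap F$. It is a union of cells, possibly empty. Let $M_j$ consist of the nodes of $H$ with a neighbor in $F_j$ and a neighbor in $F\setminus F_j$. Since different cells are non-adjacent, $M_j\subseteq Y\setminus F$.

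Any two neighbors in $F$ of a node of $H$ are at $h$-distance at most one. Hence the sets $M_j$ are pairwise disjoint, and we can fix $j$ with

$$c(O\cap M_j)\le\delta W. \tag{3}$$

Put $V_1=N_H[F_j]$ and $V_2=(V\setminus V_1)\cup M_j$. Then $V_1\cup V_2=V$, $V_1\cap V_2=M_j$ and $V_1\cap F=F_j$. Define

$$T_1=(S\cap F_j)\cup X,\qquad T_2=S\setminus T_1,\qquad O_i=(O\cap V_i)\cup B\cup Q\cup(T\setminus F).$$

Again $X\subseteq T_1$ and $X'\subseteq T_2$, so the partition is balanced. Every terminal of $T_i$ lies in $V_i$ or in $T\setminus F$, which gives (a). Since $Q\subseteq O$ and terminals have weight zero, the left side of (b) is at most $c(O)+c(O\cap M_j)+2c(B)$. Thus (b) follows from (2) and (3).

To prove (c), call the nodes of $Y\setminus F=N_H[B]$ *attached*. The set $B$ is connected, contains $z$ and is present on both sides. So every copy of an attached node is connected to $z$ in $J$. Every node of $O$ has a copy, and a node present on both sides is attached or belongs to $Q$. Hence all copies of a node of $O$ lie in one component of $J$.

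It remains to show that this component is the same for the two ends of any edge $uv$ of $G[O]$. This is clear if an end lies in $Q$ or both ends are attached. Otherwise $u,v\notin Q$, and we may assume that $u$ is not attached.

- If $u\notin Y$, then $v\notin Y$, since $u\notin Q$. Both ends lie in $V_2$.
- If $u\in F_j$, then $v\in Y$, since $v\notin Q$. Both ends lie in $V_1$.
- If $u\in F\setminus F_j$, then $u\in V_2$ and $v\in Y\setminus F_j$. Either $v\notin V_1$ or $v\in M_j$, so $v\in V_2$.

In each case the edge appears on one side of $J$. This proves (c).

The partition is determined by the instance and the choices of $W'$, $Y$ and, in Case 2, $A$ and $j$. There are $n^{O(a)}$ choices. We try all of them, and discard those for which the construction does not produce a balanced partition. □

### 3.3 Splitting the demands

Fix a partition $(T_1,T_2)$ of $S$. A *division* consists of a set $R$ of at most $m$ nodes, subsets $Z_1,Z_2\subseteq R$, partitions $\Pi_1,\Pi_2$ of $R$, and a number $\rho\ge0$. Let $c_R$ be obtained from $c$ by setting the weights on $R$ to zero.

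For $t\in T_i$, let $\sigma(t)$ be the node of $Z_i$ closest to $t$ under $c_R$, with ties broken by a fixed order. Call $t$ *near* if this distance is at most $\rho$. If $Z_i=\emptyset$, then $\sigma(t)$ is undefined and $t$ is not near.

An edge $st$ of $D$ is *rerouted* if its ends lie in different parts. It is also rerouted if both ends lie in $T_i$, both are near, and $\sigma(s),\sigma(t)$ lie in different blocks of $\Pi_i$. The demand graph $D_i$ has terminal set $T_i\cup R$ and the following edges, with loops omitted:

1. the edges of $D$ inside $T_i$ that are not rerouted;
2. the edge $t\sigma(t)$ for each end $t\in T_i$ of a rerouted edge;
3. all pairs within a block of $\Pi_i$.

The division is *valid* if $\sigma$ is defined wherever it is needed and the ends of each edge of $D$ are connected in $D_1\cup D_2$. For a valid division, let $U_i$ be feasible for $D_i$. Then $U_1\cup U_2$ is feasible for $D$, and

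$$c(U_1\cup U_2)\le c(R)+c_R(U_1)+c_R(U_2). \tag{4}$$

The number $\rho$ matters only through its comparisons with at most $n$ distances. So all divisions, up to equivalent values of $\rho$, can be listed and tested for validity in time $n^{O(m)}$.

**Lemma 3.5** *If $W>0$ and $(T_1,T_2)$ is good, then it has a valid division with*

$$c(R)+opt(c_R,D_1)+opt(c_R,D_2)\le(1+9\delta)W.$$

*Proof* Take $Q,O_1,O_2,J$ as in (a)–(c), and put $\rho=\delta W/q$. Let $G_i$ be the union of the components of $G[O_i]$ that meet $Q$. There are at most $q$ of them.

We first choose $Z_i$. Take a spanning tree of each component of $G_i$, rooted at a node of $Q$. While some node has a remaining subtree of weight greater than $\rho$, put a deepest such node into $Z_i$ and delete its subtree. Finally, add all roots to $Z_i$.

Since $c(O_i)\le2W$, at most $2pq$ subtrees are deleted on each side. So $R=Q\cup Z_1\cup Z_2$ has at most $q+4pq\le m$ nodes. When a node is selected, each of its remaining child subtrees weighs at most $\rho$, and so does each tree left at the end. Hence every node of $G_i$ is within $c_R$-distance $\rho$ of $Z_i$.

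Next, start with $O_i'=O_i\cup R$. As long as two components of $G[O_i']$ that meet $Z_i$ can be joined by adding nodes of total $c_R$-weight at most $2\rho$, add those nodes. Since $Z_i\subseteq V(G_i)$, this happens at most $q$ times. Thus

$$c_R(O_i')\le c(O_i\setminus R)+2\delta W. \tag{5}$$

Let $\Pi_i$ be the partition of $R$ induced by the components of the final graph $G[O_i']$. Because no further addition is possible, the following statements hold.

- **(i)** Every $t\in T_i\cap V(G_i)$ is near and is connected to $\sigma(t)$ in $G[O_i']$. Indeed, the component of $t$ meets $Z_i$, and a path of weight at most $\rho$ joins $t$ to $\sigma(t)$.
- **(ii)** If $s,t\in T_i$ are near and connected in $G[O_i]$, then $\sigma(s)$ and $\sigma(t)$ lie in one block of $\Pi_i$. Indeed, two paths of weight at most $\rho$ each suffice to join their components.

Call an edge $st$ of $D$ *internal* if, for some $i$, both ends lie in $T_i$ and are connected in $G[O_i]$. By (ii), an internal edge is not rerouted. If $st$ is not internal, then an $s$–$t$ path in $J$ must meet $Q$. Each end of the edge then lies in the graph $G_i$ of its own side, so (i) applies to both ends.

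We check that $O_i'$ is feasible for $D_i$. An edge of type 1 is satisfied if it is internal. If it is not internal, both ends are near and are connected to their images under $\sigma$. These images lie in one block of $\Pi_i$, because the edge is not rerouted, so the edge is again satisfied. Edges of type 2 are satisfied by (i), and edges of type 3 by the definition of $\Pi_i$.

For validity, only a rerouted edge $st$ needs attention. Cut an $s$–$t$ path in $J$ at its nodes $x_1,\ldots,x_l$ in $Q$, where $l\ge1$. Each piece lies on one side. So consecutive nodes $x_j,x_{j+1}$ share a block of $\Pi_1$ or $\Pi_2$. By (i), the same holds for $\sigma(s),x_1$ and for $x_l,\sigma(t)$. Hence $s$ and $t$ are connected in $D_1\cup D_2$.

Finally, $Q\subseteq R\subseteq O_1\cup O_2$ implies

$$c(R)+c(O_1\setminus R)+c(O_2\setminus R)\le c(Q)+c(O_1\setminus Q)+c(O_2\setminus Q).$$

Together with (b) and (5), this gives the stated bound. □

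### 3.4 Recursive splitting algorithm

Table 1 gives the algorithm. It works with the abstract graph only, since the regions occur only in the proofs of Section 2.

**Table 1** Recursive Splitting Algorithm, Split$(c,D)$

```
if the set of all zero-weight nodes is feasible, return it;
if k ≤ 72m, return an optimal solution (Lemma 3.1);
for each partition (T1, T2) listed by Lemma 3.4 do
    for each valid division of (T1, T2) do
        U1 ← Split(c_R, D1);  U2 ← Split(c_R, D2);
        record U1 ∪ U2;
return a recorded set of least c-weight.
```

**Theorem 3.6** *Let $0<\varepsilon\le1$. On every connected non-piercing graph with nonnegative rational node weights, given without a representation, the Recursive Splitting Algorithm finds a $(1+\varepsilon)$-approximate solution of NWSF in time $n^{O(\varepsilon^{-5}\log^{11}n)}$. In particular, this holds for NWST in disk graphs with arbitrary radii and in pseudo-disk graphs.*

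*Proof* A call that recurses has $W>0$ and $k>72m$. By Lemmas 3.4 and 3.5, it finds at least one valid division. Each of its subinstances has at most

$$\frac{35k}{36}+m\le\frac{71k}{72}$$

terminals, all of weight zero under $c_R$. So the recursion has depth at most $72\lambda$, and every call returns a feasible set.

We claim that a call with at most $t$ levels of recursion below it has ratio at most $(1+9\delta)^t$. For $t=0$, its answer is optimal. If the call recurses, consider a good partition from Lemma 3.4 and its division from Lemma 3.5. By (4) and induction, the set recorded for them weighs at most

$$c(R)+(1+9\delta)^{t-1}\bigl(opt(c_R,D_1)+opt(c_R,D_2)\bigr)\le(1+9\delta)^tW.$$

This proves the claim. The overall ratio is therefore at most

$$(1+9\delta)^{72\lambda}\le e^{648\lambda/p}\le e^{\varepsilon/2}\le1+\varepsilon.$$

Each call makes $n^{O(m)}$ recursive calls and spends $n^{O(m)}$ further time. The total time is $n^{O(m\lambda)}=n^{O(\varepsilon^{-5}\log^{11}n)}$. □

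### 3.5 A limit on the running time

We finish by showing that, under a standard assumption, the exponent of any PTAS for weighted disk graphs must depend on $\varepsilon$.

**Theorem 3.7** *Unless FPT = W[1], NWST in disk graphs has no $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)n^{O(1)}$ for a computable function $f$, even when all weights are 0 or 1.*

*Proof* Marx [16] proved that deciding whether a given family of unit disks has a dominating set of size at most $\kappa$ is W[1]-hard with parameter $\kappa$. Doubling the radii turns this into the problem of covering the set $P$ of centers by at most $\kappa$ disks from a family $\mathcal C$. We may assume that $|P|\ge2$.

Enclose all disks of $\mathcal C$ in a large triangle, and take a Delaunay triangulation of $P$ together with the three corners. The open circumdisks of its $O(|P|)$ triangles avoid $P$. They cover the interior of the large triangle minus $P$, which is connected. So their intersection graph is connected, and every disk of $\mathcal C$ meets one of them.

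Shrink the circumdisks slightly, preserving these intersections, and give them weight zero. Give the disks of $\mathcal C$ weight one. At each point of $P$, place a terminal disk so small that it meets only the disks of $\mathcal C$ containing that point. The resulting disk graph can be computed in polynomial time.

A subfamily of $\mathcal C$, together with all zero-weight disks, connects the terminals if and only if it covers $P$. So the two optima are equal. A scheme as in the statement, run with $\varepsilon=1/(\kappa+1)$, would decide in fixed-parameter time whether the optimum is at most $\kappa$. □
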